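# A short convergence proof for a prediction-correction primal-dual hybrid gradient algorithm, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** The NPC-PDHG algorithm of Alipour, Eslahchi and Hajarian is a prediction-correction method for linearly constrained convex minimization. We derive its contraction property, global convergence and nonergodic $O(1/N)$ rate from one inequality, obtained by shifting the multiplier and adding four squares. No variational inequality or Schur complement is needed. Besides the original parameter conditions, we assume that one explicit matrix is positive definite. The original proof also relies on this, and it is automatic when the weight $w_2$ lies in $[-1,1]$. We take the correction step in the matrix form analysed by those authors, which agrees with their displayed algorithm except at one pair of weights. Counterexamples show that the convergence theorem is false if either qualification is dropped.

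**Keywords** Prediction-correction method · Primal-dual hybrid gradient · Firm nonexpansiveness · Linear constraints

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and possibly nonsmooth, let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the problem

$$\min\{f(x)\mid Ax=b\}\tag{1}$$

has a solution. Its Lagrangian is $\mathcal L(x,y)=f(x)-y^T(Ax-b)$.

The primal-dual hybrid gradient (PDHG) method of Zhu and Chan [13] alternates a proximal step in $x$ with an ascent step in $y$. It need not converge [5]. Ma, Bi and Gao [9] obtained convergence for $rs>\frac14\|A\|^2$, where $1/r$ and $1/s$ are the step sizes, by following each PDHG step with a linear correction. Alipour, Eslahchi and Hajarian [1] introduced four more parameters into that correction, as follows.

**NPC-PDHG method [1]**

**Input:** $r,s>0$ and $\alpha,\beta,w_1,w_2\in\mathbb R$. With $a=\alpha w_1$ and $\gamma=1-w_2+\beta w_2$, conditions (6)–(7) of [1] read, for both signs,

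$$1\pm a>0,\tag{2a}$$

$$\frac{w_1+w_2}{2}\pm a(2-w_2)=0,\tag{2b}$$

$$\gamma>\mu\frac{\|A\|^2}{rs},\qquad \mu:=\frac{(1-w_1)(1-w_2)(1+4a)}{4(1+a)},\tag{2c}$$

$$2-\gamma>\nu\frac{\|A\|^2}{rs},\qquad \nu:=\frac{w_2(1-w_1)}{2}+\frac{(1+w_1)^2}{4(1-a)}.\tag{2d}$$

**Initialization:** any $v^0=(x^0,y^0)\in\mathbb R^n\times\mathbb R^m$.

**Prediction:** compute $\tilde v^k=(\tilde x^k,\tilde y^k)$ by

$$\tilde x^k=\arg\min_x\Big\{\mathcal L(x,y^k)+\frac r2\|x-x^k\|^2\Big\},\qquad \tilde y^k=y^k-\frac1s(A\tilde x^k-b).\tag{3}$$

**Correction:** with $d^k=x^k-\tilde x^k$ and $e^k=y^k-\tilde y^k$, set

$$x^{k+1}=x^k-(1+a)d^k-\frac{1-w_1}{2r}A^Te^k,\tag{4a}$$

$$y^{k+1}=y^k+\frac{(1-w_2)(1-2a)}{2s}Ad^k-\gamma e^k+\frac{(1-w_1)(1-w_2)}{2rs}AA^Te^k.\tag{4b}$$

We abbreviate (4) as $v^{k+1}=v^k-M(v^k-\tilde v^k)$. This is the recursion (17)–(18) of [1], on which the analysis there rests. The main theorem of [1] asserts that $v^k$ converges to a saddle point of $\mathcal L$. It comes with a contraction inequality and a nonergodic $O(1/N)$ rate. The statement needs two repairs.

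First, the displayed algorithm (8c)–(8d) of [1] expands to (4) with $1+2a$ in place of $1-2a$. The difference comes from a sign in equation (22) of [1]. Since (2b) means that $w_1=-w_2$ and $a(2-w_2)=0$, the two versions coincide unless $(w_1,w_2)=(-2,2)$ and $\alpha\ne0$. In that case the displayed version can diverge (Example 2), so we use (4).

Second, the proof in [1] needs its norm matrix $H$ to be positive definite. This is equivalent to

$$D:=\gamma I-\frac{\mu}{rs}AA^T\succ0\tag{5}$$

(see Remark 1). If $\gamma>0$, then (5) follows from (2c), because the affine function $\lambda\mapsto\gamma-\mu\lambda$ is positive at both ends of $[0,\|A\|^2/(rs)]$. In particular, (5) is automatic for $|w_2|\le1$, where $\mu\ge0$. This range contains the method of [9] and all the experiments of [1]. In general, however, (2) implies neither (5) nor convergence (Example 1).

We prove Theorems 1–3 of [1] for (3)–(4) under (2) and (5), with the same norms. Proposition 1 shows that the proof reaches every instance of (2) in which (3)–(4) is globally convergent.

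The shortest earlier route we know is the framework of He and Yuan [6, Theorem 2.1]. It is the route taken in [1], and it is carried out in full for a related method in [4]; see [2] for a recent variant. One writes the prediction as a variational inequality, forms two block matrices, tests each for symmetry and definiteness, and applies a four-point identity. The rate then needs a separate monotonicity lemma [4, Lemma 5.1].

Here one expansion replaces these steps. For $a=0$ and $r=s=1$ it runs as follows. Let $x$, $u$ and $t$ be the differences, between two runs, of the primal iterate, a shifted multiplier and the primal predictor. Then

$$x^+=Ut,\qquad u^+=u-DAt,\qquad \|t\|^2\le\langle Vx+A^Tu,t\rangle,$$

where $U,V$ are symmetric and $U^2+V^2+A^TDA+A^TEA=2I$ for a matrix $E\succ0$. Expanding the squares gives

$$\|x^+\|^2+\|u^+\|_{D^{-1}}^2+\|x-Vt\|^2+\|At\|_E^2\le\|x\|^2+\|u\|_{D^{-1}}^2,$$

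and all three theorems follow.

Several ingredients are known. The norms are those of [1], written in coordinates where their positivity is evident. Shifting the multiplier by a multiple of $Ax$ is the usual passage to a linearized augmented Lagrangian. Ma [8] uses it for another predictor-corrector method, and it appears as a congruence in [4, Proposition 4.1]. Completing a Gram matrix to a multiple of the identity is a device of O'Connor and Vandenberghe [10]. Comparing two arbitrary points is standard in operator-theoretic treatments [3, 7, 12], as are the closing arguments in Theorems 2 and 3. Our contribution is the decomposition of $2I$ for this algorithm, the resulting proof, and the correction of the hypotheses.

Section 2 establishes the decomposition, and Section 3 proves the three theorems. Section 4 treats separable problems. Section 5 justifies the two repairs, and Section 6 concludes.

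## 2 Preliminaries

For a symmetric matrix $Z$ we write $\|z\|_Z^2=z^TZz$. Let $\Omega^*$ be the set of saddle points of $\mathcal L$, that is, of pairs $(x^*,y^*)$ with $A^Ty^*\in\partial f(x^*)$ and $Ax^*=b$. It is nonempty, because a solvable convex program with a finite objective and affine constraints has a Lagrange multiplier [11, Section 28].

Replacing $x,y,A,b,f$ by $\sqrt r\,x,\ \sqrt s\,y,\ A/\sqrt{rs},\ b/\sqrt s,\ f(\cdot/\sqrt r)$ turns (2)–(5) into the same formulas with $r=s=1$. **We therefore take $r=s=1$ in all proofs.** The prediction becomes

$$\tilde x^k=\operatorname{prox}_f(x^k+A^Ty^k),\qquad e^k=A\tilde x^k-b,\tag{6}$$

where $t=\operatorname{prox}_f(z)$ is the unique point with $z-t\in\partial f(t)$. Thus a point equals its own predictor exactly when it lies in $\Omega^*$. Monotonicity of $\partial f$ gives firm nonexpansiveness:

$$\|t-t'\|^2\le\langle z-z',t-t'\rangle\quad\text{for } t=\operatorname{prox}_f(z),\ t'=\operatorname{prox}_f(z').\tag{7}$$

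In particular, the predictor depends continuously on the current point.

By (2b) we may write $w=w_2=-w_1$, and $aw=2a$. Put

$$p=\frac{1+w}{2(1+a)},\qquad q=\frac{1-w}{2(1-a)}.$$

Then

$$(1+a)p+(1-a)q=1,\qquad \nu=(1+a)pw+(1-a)q^2,\tag{8a}$$

$$(1+a)(1-p)=\tfrac12(1-w)(1-2a),\qquad \mu=(1+a)p(p-w).\tag{8b}$$

Line (8a) is immediate from the definitions. In (8b), $aw=2a$ reduces both sides of the first equation to $\frac12(1-w+2a)$, and both sides of the second to $\frac p2(1-w-4a)$.

**Lemma 1** *Assume (2), and let*

$$U=I-pA^TA,\qquad V=I-qA^TA,\qquad E=(2-\gamma)I-\nu AA^T.$$

*Then $E\succ0$ and*

$$(1+a)U^2+(1-a)V^2+A^TDA+A^TEA=2I.\tag{9}$$

*Proof* Either $a=0$ and $\nu=(1+3w^2)/4$, or $w=2$ and $\nu>3$. So $\nu>0$, and (2d) gives $E\succ0$. By (8) we have $(1+a)p^2+(1-a)q^2=\mu+\nu$, and the first two terms of (9) add up to $2I-2A^TA+(\mu+\nu)(A^TA)^2$. The last two add up to $2A^TA-(\mu+\nu)(A^TA)^2$. □

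## 3 Convergence analysis

To each $v=(x,y)$ we attach the *shifted multiplier* $u=y+(1-p)Ax$. The shift removes $d^k$ from the dual update.

**Lemma 2** *Under (2), the iterates satisfy*

$$x^{k+1}=(1+a)(\tilde x^k-pA^Te^k)-ax^k,\qquad u^{k+1}=u^k-De^k.\tag{10}$$

*Moreover, for every $v=(x,y)$,*

$$x+A^Ty=aUx+(1-a)Vx+A^Tu.\tag{11}$$

*Proof* The first equation is (4a). For the second, add $(1-p)A$ times (4a) to (4b). By (8b), the terms in $Ad^k$ cancel, and $AA^Te^k$ has coefficient $(1+a)p\,[(1-w)-(1-p)]=\mu$. Finally, (11) holds because $ap+(1-a)q=1-p$ by (8a). □

Define symmetric matrices $H$ and $G$ through the forms

$$\|(x,y)\|_H^2=\frac{\|x\|^2}{1+a}+\|u\|_{D^{-1}}^2,\qquad \|(d,e)\|_G^2=(1-a)\|d+qA^Te\|^2+\|e\|_E^2.\tag{12}$$

The second form is positive definite under (2), and so is the first when (5) also holds. The next lemma is the central estimate.

**Lemma 3** *Assume (2), and let $D$ be invertible. Apply one iteration to each of two points. Let $v$, $\tilde v$ and $v^+$ be the differences of the two points, of their predictors and of their successors. Then*

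$$\|v^+\|_H^2+\|v-\tilde v\|_G^2\le\|v\|_H^2.\tag{13}$$

*Proof* Write $v=(x,y)$, $\tilde v=(t,\tilde y)$ and $v-\tilde v=(d,e)$. Since $b$ cancels in differences, $e=At$, and so $d+qA^Te=x-Vt$. By (10), the left side of (13) is the sum of the four squares

$$\begin{aligned}
\tfrac1{1+a}\|(1+a)Ut-ax\|^2&=\tfrac{a^2}{1+a}\|x\|^2&&-2\langle aUx,t\rangle&&+(1+a)\|Ut\|^2,\\
\|u-DAt\|_{D^{-1}}^2&=\|u\|_{D^{-1}}^2&&-2\langle A^Tu,t\rangle&&+\|At\|_D^2,\\
(1-a)\|x-Vt\|^2&=(1-a)\|x\|^2&&-2\langle(1-a)Vx,t\rangle&&+(1-a)\|Vt\|^2,\\
\|e\|_E^2&=&&&&\phantom{+}\ \|At\|_E^2.
\end{aligned}$$

Add by columns, using $\frac{a^2}{1+a}+1-a=\frac1{1+a}$ in the first, (11) in the second and (9) in the third. The total is

$$\|v\|_H^2-2\langle x+A^Ty,t\rangle+2\|t\|^2,$$

which is at most $\|v\|_H^2$ by (6) and (7). □

In the following theorems, $\{v^k\}$ and $\{\tilde v^k\}$ are generated by (3)–(4) from an arbitrary starting point. We begin with the contraction property.

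**Theorem 1** *Under (2) and (5), every $v^*\in\Omega^*$ satisfies*

$$\|v^{k+1}-v^*\|_H^2\le\|v^k-v^*\|_H^2-\|v^k-\tilde v^k\|_G^2.$$

*Proof* Apply Lemma 3 to $v^k$ and $v^*$. The point $v^*$ is its own predictor and its own successor. □

**Theorem 2** *Under (2) and (5), the sequence $\{v^k\}$ converges to a point of $\Omega^*$.*

*Proof* By Theorem 1, the sequence is bounded and

$$\sum_{k\ge0}\|v^k-\tilde v^k\|_G^2\le\|v^0-v^*\|_H^2.\tag{14}$$

Hence $v^k-\tilde v^k\to0$. By continuity, a cluster point $v^\infty$ equals its own predictor, so $v^\infty\in\Omega^*$. Then $\|v^k-v^\infty\|_H$ is nonincreasing by Theorem 1. It tends to zero along a subsequence, and therefore tends to zero. □

**Theorem 3** *Under (2) and (5), there is $c_0>0$, depending only on $A$ and the parameters, such that*

$$\|v^N-v^{N+1}\|_H^2\le\frac{\|v^0-v^*\|_H^2}{(N+1)c_0}\qquad\text{for all } N\ge0,\ v^*\in\Omega^*.$$

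*Proof* Since $G\succ0$, we can choose $c_0>0$ with $c_0M^THM\preceq G$. Then $c_0\|v^k-v^{k+1}\|_H^2\le\|v^k-\tilde v^k\|_G^2$. The left side is nonincreasing in $k$, by Lemma 3 applied to $v^k$ and $v^{k+1}$. Sum over $k=0,\dots,N$ and use (14). □

**Remark 1** The proofs are now complete. To compare the statements with those of [1], recall that the matrices there are $QM^{-1}$ and $Q^T+Q-M^THM$, where, after rescaling, $Q(d,e)=(d+A^Te,\,e)$. For $h=(d,e)$, the computation in Lemma 2 shows that $Mh$ has primal part $(1+a)(d+pA^Te)$ and shifted multiplier $De$. Hence

$$v^THMh=\langle x,d+pA^Te\rangle+\langle u,e\rangle=v^TQh,$$

so $HM=Q$. Also, by (8),

$$2h^TQh-\|Mh\|_H^2=2\|d\|^2+2\langle d,A^Te\rangle+2\|e\|^2-(1+a)\|d+pA^Te\|^2-\|e\|_D^2=\|h\|_G^2.$$

Thus (12) defines exactly the matrices of [1]. Moreover, $M$ is invertible exactly when $D$ is, and $H\succ0$ is equivalent to (5).

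## 4 Extension to separable convex problems

Section 4 of [1] considers $\min_x\{f(x)+g(-Ax)\}$. Let $f$ and $g$ be closed, proper and convex, and assume that $f(x)-y^TAx-g^*(y)$ has a saddle point. After rescaling, the prediction is

$$\tilde x^k=\operatorname{prox}_f(x^k+A^Ty^k),\qquad \tilde y^k=\operatorname{prox}_{g^*}(y^k-A\tilde x^k).$$

We again take the correction in the matrix form (4). The prediction map is continuous, its fixed points are the saddle points, and Lemmas 1 and 2 are unchanged.

In Lemma 3 we no longer have $e=At$. Replace $Ut$, $Vt$ and $At$ in the four squares by $t-pA^Te$, $t-qA^Te$ and $e$. Their sum is then

$$\begin{aligned}
&\|v\|_H^2-2\langle x,t\rangle-2\langle y,e\rangle+2\|t\|^2-2\langle At,e\rangle+2\|e\|^2\\
&\qquad=\|v\|_H^2-2\langle x+A^Ty-t,\,t\rangle-2\langle y-At-\tilde y,\,\tilde y\rangle.
\end{aligned}$$

The last two inner products are nonnegative, by (7) for $f$ and for $g^*$. So (13) persists, and Theorems 1–3 hold for this problem under (2) and (5), with the same proofs.

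## 5 Counterexamples and sharpness

We return to problem (1). In both examples $f=0$, $b=0$ and $A$ is invertible, so $\Omega^*=\{0\}$.

**Example 1 (conditions (2) alone do not suffice)** Take $A=\operatorname{diag}(1,\frac12)$ and

$$r=1,\quad s=3,\quad w_1=-3,\quad w_2=3,\quad \alpha=0,\quad \beta=\tfrac12.$$

Here $a=0$, so both versions of the correction agree. We have $\gamma=-\frac12$, $\mu=-2$ and $\nu=7$. Conditions (2a)–(2b) hold, and (2c)–(2d) read $-\frac12>-\frac23$ and $\frac52>\frac73$. However, $D=\operatorname{diag}(\frac16,-\frac13)$. The second coordinates obey

$$x_2^{k+1}=\tfrac56x_2^k+\tfrac5{12}y_2^k,\qquad y_2^{k+1}=\tfrac1{36}x_2^k+\tfrac{79}{72}y_2^k.$$

Starting from $(x_2^0,y_2^0)=(0,1)$ gives $y_2^k\ge(79/72)^k\to\infty$. The gap in [1] lies in its Lemma 1, which tests a Schur complement only at the largest eigenvalue of $AA^T$.

**Example 2 (the sign in (4b) matters)** Take $m=n=1$, $A=1$ and

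$$r=1,\quad s=6,\quad w_1=-2,\quad w_2=2,\quad \alpha=-\tfrac38,\quad \beta=1.$$

Then $a=\frac34$, $\gamma=1$, $\mu=-\frac{12}7$ and $\nu=4$, so (2) and (5) hold. The displayed formulas (8c)–(8d) of [1] give

$$x^{k+1}=\tfrac34x^k+\tfrac32y^k,\qquad y^{k+1}=-\tfrac5{24}x^k+y^k.$$

This map has trace $\frac74$ and determinant $\frac{17}{16}$. Its eigenvalues are complex conjugates of modulus $\sqrt{17}/4>1$, so every nonzero orbit is unbounded.

Condition (5) is in fact necessary for every problem (1), apart from directions in which the multiplier never moves.

**Proposition 1** *Assume (2). The iteration (3)–(4) converges to a point of $\Omega^*$ from every starting point if and only if $D$ is positive definite on the range of $A$.*

*Proof* Since $b$ lies in the range of $A$, so do $e^k$ and $y^{k+1}-y^k$. The component of $y^k$ in $\ker A^T$ is therefore constant. It affects neither the other components nor membership in $\Omega^*$. We may thus replace $\mathbb R^m$ by the range of $A$ and assume that $A^T$ is injective. Sufficiency is now Theorem 2.

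For necessity, fix $v^*\in\Omega^*$. For any saddle point $(\bar x,\bar y)$, the point $x^*$ also minimizes $\mathcal L(\cdot,\bar y)$, so $A^T\bar y\in\partial f(x^*)$. This set is bounded because $f$ is finite. Hence the shifted multipliers $\bar y+(1-p)b$ of all saddle points lie within some distance $R$ of $u^*$.

Suppose $D$ has a unit eigenvector $\eta$ with eigenvalue $\lambda\le0$, and choose $\lambda=0$ if $D$ is singular. Start from $v^0=(x^*,y^*+\tau\eta)$ with $\tau>0$. If $\lambda=0$, then (10) gives $\langle\eta,u^k-u^*\rangle=\tau$ for all $k$. Otherwise $D$ is invertible, and Lemma 3 applies to the now indefinite form $H$:

$$-\|D^{-1}\|\,\|u^k-u^*\|^2\le\|v^k-v^*\|_H^2\le\|v^0-v^*\|_H^2=\tau^2/\lambda<0.$$

In both cases $\|u^k-u^*\|\ge c\tau$, with $c>0$ independent of $k$ and $\tau$. For $c\tau>R$, the sequence cannot converge to a saddle point. □

**Remark 2** The four squares also give a sufficient condition for the displayed formulas (8c)–(8d) of [1], even without (2b). Let $r=s=1$ and $|a|<1$, and redefine

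$$p=\frac{1-w_1}{2(1+a)},\qquad \theta=\frac{(1-w_2)(1+2a)}{2(1+a)},\qquad q=\frac{\theta-ap}{1-a},\qquad u=y+\theta Ax,$$

$$D=\gamma I-\frac{(1-w_1)(1-w_2)}{4(1+a)}AA^T,\qquad E=2(p+\theta)I-\big[(1+a)p^2+(1-a)q^2\big]AA^T-D.$$

Adding $\theta A$ times the primal update to the dual update gives (10). The relation $ap+(1-a)q=\theta$ gives (11) and (9). Hence the conclusions of Theorems 1–3 hold for those formulas, in the norms (12), whenever these $D$ and $E$ are positive definite. We do not determine their exact region of convergence when $(w_1,w_2)=(-2,2)$ and $\alpha\neq0$.

## 6 Conclusion

After a shift of the multiplier, the parameter conditions of NPC-PDHG, together with (5), split $2I$ into four positive semidefinite terms. Adding the four corresponding squares and using firm nonexpansiveness once proves (13). Contraction, global convergence and the nonergodic $O(1/N)$ rate of (3)–(4) all follow from this inequality. Under (2), global convergence for problem (1) holds exactly when $D$ is positive definite on the range of $A$.

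## References

1. Alipour, F., Eslahchi, M.R., Hajarian, M.: A new prediction-correction primal-dual hybrid gradient algorithm for solving convex minimization problems with linear constraints. Manuscript (all numbering and corrections here refer to the manuscript version)
2. Bai, J., Rao, S.: A new insight on the prediction-correction framework with applications to several first-order methods. Preprint, Optimization Online (2025)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
4. He, B.S., Ma, F., Xu, S., Yuan, X.M.: A generalized primal-dual algorithm with improved convergence condition for saddle point problems. arXiv:2112.00254 (2021)
5. He, B.S., You, Y.F., Yuan, X.M.: On the convergence of primal-dual hybrid gradient algorithm. SIAM J. Imaging Sci. 7, 2526–2537 (2014)
6. He, B.S., Yuan, X.M.: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)
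7. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. 68, 57–93 (2017)
8. Ma, F.: A revisit of Chen-Teboulle's proximal-based decomposition method. arXiv:2006.11255 (2020)
9. Ma, F., Bi, Y., Gao, B.: A prediction-correction-based primal-dual hybrid gradient method for linearly constrained convex minimization. Numer. Algorithms 82, 641–662 (2019)
10. O'Connor, D., Vandenberghe, L.: On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. Math. Program. 179, 85–108 (2020)
11. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
12. Xue, F.: On the metric resolvent: nonexpansiveness, convergence rates and applications. arXiv:2108.06502 (2021)
13. Zhu, M., Chan, T.F.: An efficient primal-dual hybrid gradient algorithm for total variation image restoration. CAM Report 08-34, UCLA (2008)
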